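# Sampling-based Conservative Online Learning at the Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative learner must, after every round $t$, have earned at least the reward of a default strategy minus $\varepsilon t$. We determine the cost of this constraint for online learning with arbitrary actions, feedback and adaptive adversaries. The known black-box method filters the actions of an unconstrained learner, and turns regret $\sqrt{DT}$ into a bound of order $\sqrt{DT}+D/\varepsilon^2$. We instead sample from a policy that is safe by construction. If the unconstrained regret bound has increments $\rho_1\ge\rho_2\ge\cdots$, our method is safe with probability one and has expected regret
$$O\Big(\sum_{n\le T}\big(\rho_n+\rho_n^2/\varepsilon\big)+\varepsilon^{-1}\log(1/\varepsilon)\Big).$$
In the square-root case this is $O(\sqrt{DT}+(D/\varepsilon)\log(1/\varepsilon))$. For every sequence $\rho$, a finite-horizon refinement of the sum is optimal up to a universal constant. For each individual finite problem with adversarial contexts and default rewards, we express the conservative minimax regret through the unconstrained one, up to a factor $\log(1/\varepsilon)$ and the same additive term. A variant is safe with high probability when the default's reward is seen only when the default is played.

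## 1 INTRODUCTION

A learning system is usually deployed in place of a strategy that already works, and its operator may insist that it never fall far behind that strategy. Wu et al. (2016) formalized this as the *conservative* constraint, which bounds the cumulative shortfall by $\varepsilon t$ at every time $t$. They studied multi-armed bandits and proposed contextual bandits and reinforcement learning (RL) as directions for further work.

Most later work treats stochastic models one at a time. For adversarial rewards, the available black-box method is the safety filter of Wu et al., which follows an unconstrained learner when the budget permits and plays the default otherwise. Its additive cost is the time that the learner's regret bound takes to fall below $\varepsilon t$. For regret $\sqrt{Dt}$, this is of order $D/\varepsilon^2$. Wu et al. observed that this exceeds their stochastic cost, which is linear in $1/\varepsilon$. This leaves a general question: *given the regret achievable in an online learning problem, what regret is achievable conservatively?*

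We answer it using an idea from safe control. Suttle et al. (2024) point out that filtering an RL agent's actions can void its guarantees. They sample instead from a smooth policy truncated to a state-dependent safe set, and show that the unconstrained analysis then carries over. In our problem the state is the remaining budget, which acts as a barrier function. We follow the unconstrained learner with a probability that varies smoothly with the budget, truncate this policy to the safe set, and use rejection sampling to give the learner an undistorted sample of rounds.

The resulting price has a simple reading. If the learner's $n$-th observation costs $\rho_n$, then saving for it takes $\rho_n/\varepsilon$ rounds, and each of those rounds also costs $\rho_n$.

- Theorem 1 achieves this price without knowing $\rho$ or the horizon.
- Theorem 2 achieves it, with a larger additive term, when the default's rewards are unknown and adversarial.
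- Theorem 3 shows that the reduction is nearly optimal on each individual problem.
- Theorem 4 shows that it is optimal up to constants for each learning curve. In particular, the logarithm in $(D/\varepsilon)\log(1/\varepsilon)$ cannot be removed in general.

### 1.1 Related Work

Conservative algorithms are known for stochastic linear contextual bandits (Kazerouni et al., 2017), realizable contextual bandits (Deb et al., 2025) and tabular RL (Garcelon et al., 2020). The closest reductions are those of Du et al. (2021), for realized rewards in stochastic bandits, and Yang et al. (2022), who derive upper and lower bounds for stochastic bandits and RL from the budget that exploration requires. All of these rely on a fixed stochastic reward model. We assume only a regret bound.

With full information, protecting a default is cheap (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011). Bernasconi de Luca et al. (2021) study the anytime constraint in that setting. With bandit feedback, Lattimore (2015) trades expected regret to one arm against regret to the others at a fixed horizon. Müller et al. (2025) and Hu et al. (2026) protect baselines that cover all actions and therefore explore by themselves. Our default may reveal nothing.

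Several tools are borrowed. Keeping one copy of a learner per dyadic sampling rate, and thinning its feedback to that rate, is the STABILISE device of Jin et al. (2023). Paying for a learner's missing feedback with a negative term in an outer analysis goes back to Agarwal et al. (2017). Betting a smooth function of past gains appears in Kapralov and Panigrahy (2011) and in portfolio insurance (Black and Perold, 1992). Reserving a fraction of the running maximum is the drawdown rule of Grossman and Zhou (1993). Our contributions are the sampling rules under which these terms cancel, the resulting formula, and the lower bounds.

## 2 PROBLEM SETTING

A *problem* has a context space $\mathcal X$, an action space $\mathcal U$ and a set of hypotheses $\Theta$. Each $\theta\in\Theta$ specifies a comparator $\pi_\theta:\mathcal X\to\mathcal U$ and a set $\mathcal M_\theta$ of *round laws*. A round law is a joint distribution of a context $x$, a reward function $r:\mathcal U\to[0,1]$ and a signal function $z$ on $\mathcal U$. All random objects take values in standard Borel spaces, and all maps are measurable. Logarithms are natural unless marked.

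An *environment* first fixes $\theta$. Before each round $t$, using the past and its own randomness, it either ends the game or selects $M_t\in\mathcal M_\theta$. Then $(x_t,r_t,z_t)\sim M_t$ is drawn. The learner sees $x_t$, plays $u_t$, and observes $r_t(u_t)$ and $z_t(u_t)$. If $N\le T$ rounds are played, the regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^N\big[r_t(\pi_\theta(x_t))-r_t(u_t)\big].$$

In a stochastic problem, $\mathcal M_\theta$ is a single law. In an adversarial problem, $\theta$ names the comparator and $\mathcal M_\theta$ contains all admissible point masses. In episodic RL, an action is a policy and the signal is its trajectory.

The *record* of a learner is its list of past contexts, actions and observations. The unconstrained learner is given as a map from its record and the current context to a distribution over actions. Any randomized learner can be written in this form by conditioning on its record.

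**Assumption 1.** We are given a learner $\mathcal A$ with *learning curve* $\rho_1\ge\dots\ge\rho_T\ge0$. That is, with $R(n)=\sum_{i\le n}\rho_i$, it satisfies $\mathrm{Reg}\le\mathbb E\,R(N)$ in every environment.

Assumption 1 follows from fixed-horizon guarantees.

**Lemma 1.** *Let $R(n)=\sum_{i\le n}\rho_i$ with $\rho$ nonnegative and nonincreasing. Suppose that for each $n\le T$ some learner has regret at most $R(n)$ in games of at most $n$ rounds. Then some learner has learning curve $4\rho$.*

A bound for exactly $n$ rounds extends to at most $n$ rounds in the usual settings. Adversarial games can be padded with constant reward functions. If the comparator maximizes the conditional mean reward, extra rounds can only increase regret.

The *conservative version* of a problem adds a default action $0$ with reward $r_t(0)=b_t\in[0,1]$. The environment selects any joint law of $(x_t,r_t,z_t,b_t)$ whose first three components have law $M_t$. Playing $0$ reveals only $b_t$. Except in §3.5, $b_t$ is also revealed after rounds in which another action is played.

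Fix $\varepsilon\in(0,1/8]$ and define the *budget*
$$W_t=\varepsilon t+\sum_{s\le t}\big[r_s(u_s)-b_s\big].$$

**Definition 1.** A learner is *safe* if, in every environment, $W_t\ge0$ for all $t\le N$ with probability one. We write $V_\varepsilon(T)$ for the minimax regret of safe learners, and $R^*(n)$ for the unconstrained minimax regret in games of at most $n$ rounds.

If $b_t\ge\mu$ and $\varepsilon\le\alpha\mu$, safety implies $\sum_{s\le t}r_s(u_s)\ge(1-\alpha)\sum_{s\le t}b_s$. This is the constraint of Wu et al.

Our bounds use the quantity
$$G_\varepsilon(T)=\max\Big\{\sum_{n\le T}\rho_n\tau_n\ :\ 0\le\tau_n\le1+\frac{\rho_n}{\varepsilon},\ \ \sum_{n\le T}\tau_n\le T\Big\}.\tag{1}$$
It is the area under the learning curve up to time $T$ when step $n$ is stretched to last $1+\rho_n/\varepsilon$ rounds. Dropping the last constraint gives
$$G_\varepsilon(T)\le\sum_{n\le T}\Big(\rho_n+\frac{\rho_n^2}{\varepsilon}\Big)\le2R(T)+\frac1\varepsilon\sum_{n:\rho_n>\varepsilon}\rho_n^2.\tag{2}$$
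For $c\ge1$, rescaling $\tau$ shows that $G_{\varepsilon/c}\le cG_\varepsilon$, and that replacing $\rho$ by $c\rho$ multiplies $G_\varepsilon$ by at most $c^2$.

## 3 THEORETICAL RESULTS

We construct the safe policy (§3.1), control the unconstrained learner under thinned feedback (§3.2), and combine the two (§3.3–3.5). Lower bounds follow in §3.6. The proofs are in the supplementary material.

### 3.1 The Truncated Policy is Safe

One round reduces the budget by at most $1$. The actions in
$$C(W)=\begin{cases}\mathcal U\cup\{0\},&W\ge1,\\ \{0\},&W<1\end{cases}$$
therefore keep a nonnegative budget nonnegative.

Merely filtering through $C(W)$ can destroy a regret bound. Suppose $\mathcal U$ has one action, so that $R\equiv0$, and let $b_t=1/2$. Let the action pay $0$ when the filter permits it and $1$ otherwise. It is permitted at most $2\varepsilon T$ times, so the regret is at least $(1-2\varepsilon)T/2$. The adversary profits from the jump in the filter's behavior at $W=1$.

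We use a policy without this large jump. Mix the learner's action distribution with the default, giving the default weight $e^{-\varepsilon(W+1)/10}$, and truncate the mixture to $C(W)$. The learner is then followed with probability
$$q(W)=\big(1-e^{-\varepsilon(W+1)/10}\big)\,\mathbf 1\{W\ge1\}.\tag{3}$$
This policy is supported on $C(W)$, so it is safe by induction from $W_0=0$.

### 3.2 Learning from Thinned Feedback

The rounds in which the learner is followed form a biased sample, because the adversary influences $q$. To remove the bias, we keep copies $\mathcal A_1,\mathcal A_2,\dots$ of $\mathcal A$, each with its own record.

> **Algorithm 1** `Step`$(q_t)$: one round with sampling probability $q_t\in[0,1)$
>
> 1. If $q_t=0$, play $0$ and return.
> 2. Set $j_t=\lceil\log_2(1/q_t)\rceil$. Draw a proposal $a_t$ from $\mathcal A_{j_t}$, given its record and $x_t$.
> 3. Draw $\omega_t$ uniformly from $[0,1]$. Play $a_t$ if $\omega_t\le q_t$, and play $0$ otherwise.
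> 4. If $\omega_t\le2^{-j_t}$, append $(x_t,a_t,r_t(a_t),z_t(a_t))$ to the record of $\mathcal A_{j_t}$. Otherwise, change no record.

Since $2^{-j_t}\le q_t$, step 4 uses only observed data. Copy $j$ records each round assigned to it with probability exactly $2^{-j}$.

**Lemma 2.** *Let Assumption 1 hold, and let each $q_t$ be determined before round $t$. For every $\eta>0$,*
$$\mathbb E\sum_{t\le N:\ q_t>0}\Big[r_t(\pi_\theta(x_t))-r_t(a_t)-\eta\,\frac{1-q_t}{q_t}\Big]\le4G_\eta(T).$$

Thus the proposals have small regret once each round is given a credit of $\eta(1-q_t)/q_t$. Rule (3) is designed so that the growth of the budget supplies this credit with $\eta=\varepsilon/2$.

### 3.3 Algorithm

> **Algorithm 2** `Safe-Sample`
>
> **Data:** $\varepsilon$ and $\mathcal A$. Set $W_0=0$.
>
> For $t=1,2,\dots$, run `Step`$(q(W_{t-1}))$ and set $W_t=W_{t-1}+\varepsilon+r_t(u_t)-b_t$.

The algorithm stores $O(\log(1/\varepsilon))$ copies of $\mathcal A$ and calls at most one per round. It uses neither $\rho$ nor $T$, and $\mathcal A$ need not compete with the default.

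### 3.4 Regret

**Theorem 1.** *Under Assumption 1, Algorithm 2 is safe and satisfies*
$$\mathrm{Reg}\le8\,G_\varepsilon(T)+\frac{10}{\varepsilon}\log\frac{11}{\varepsilon}.$$

**Corollary 1.** *Let $D\ge1$. Suppose that for each $n\le T$, regret $\sqrt{Dn}$ is achievable in games of at most $n$ rounds. Then*
$$V_\varepsilon(T)=O\Big(\sqrt{DT}+\frac D\varepsilon\log\frac1\varepsilon\Big).$$

Other rates follow from (2). For example, a mistake bound $d$ gives regret $O((d+\log(1/\varepsilon))/\varepsilon)$. The curve $\rho_n=n^{-a}$, with fixed $0<a<1/2$, gives an additive price $O(\varepsilon^{1-1/a})$. The filter's bound for that curve is of order $\varepsilon^{-1/a}$.

### 3.5 Unobserved Default Rewards

Now suppose $b_t$ is seen only when the default is played, so that the budget is unknown. We also treat the constraint on mean rewards that is common in stochastic models. Let $\overline W_t$ be defined like $W_t$, with $r_s(\cdot)$ and $b_s$ replaced by their conditional means given $x_s$ under the law selected for round $s$.

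Fix $\delta\in(0,1)$, and set $L=\log(2\log_2(4T)/\delta)$ and $\kappa=\varepsilon/(16L)$.

> **Algorithm 3** `Safe-Sample` with an estimated budget
>
> 1. Play $0$ for $t_0=\lceil4L/\varepsilon\rceil$ rounds. Set $S=S^*=4L$.
> 2. In each later round, set $o_t=\kappa(S-S^*/2)$ and run `Step`$(o_t/(1+o_t))$.
> 3. Set $Z_t=r_t(a_t)$ if the proposal was played, and $Z_t=-o_tb_t$ otherwise.
> 4. Update $S\leftarrow S+\varepsilon/2+Z_t$, then $S^*\leftarrow\max\{S^*,S\}$, and return to step 2.

The sum $S$ tracks the budget. Half of its running maximum is held back to cover estimation error.

**Theorem 2.** *Under Assumption 1, Algorithm 3 satisfies $W_t\ge0$ and $\overline W_t\ge0$ for all $t\le N$ with probability at least $1-\delta$. Moreover,*
$$\mathrm{Reg}\le16\,G_\varepsilon(T)+\frac{40L}{\varepsilon}\log(1+T).$$

### 3.6 Optimality

We first show that the reduction is nearly optimal problem by problem.

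**Assumption 2.** The sets $\Theta$, $\mathcal U$ and $\mathcal M_\theta$ are finite. Every round law has finite support and a deterministic context.

Finiteness permits the use of the minimax theorem. The last condition says that the environment chooses the context, and it holds trivially when there are no contexts. Define
$$\Lambda_\varepsilon(T)=\max_{1\le n\le T}\ \frac{R^*(n)}{n}\,\min\Big\{T,\frac{R^*(n)}{\varepsilon}\Big\}.$$

**Theorem 3.** *There is a universal constant $C$ such that every problem satisfying Assumption 2 obeys*
$$\max\Big\{R^*(T),\frac{\Lambda_\varepsilon(T)}{24}\Big\}\le V_\varepsilon(T)\le C\Big(R^*(T)+\big(\Lambda_\varepsilon(T)+\varepsilon^{-1}\big)\log\frac1\varepsilon\Big).$$

If $R^*(1)$ is bounded below by a constant, then $\Lambda_\varepsilon(T)=\Omega(\min\{T,1/\varepsilon\})$. Since $V_\varepsilon(T)\le T$, the theorem then determines $V_\varepsilon(T)$ within a factor $O(\log(1/\varepsilon))$. Its lower bound uses the environment's freedom to vary $b_t$.

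The next result uses a constant default and shows that both terms of Theorem 1 are necessary.

**Theorem 4.** *Let $b_t\equiv1/2$.*

*(i) For every $1\ge\rho_1\ge\dots\ge\rho_T\ge0$, there is a problem with a learner of learning curve $\rho$ and the following property. Every learner that keeps $W_t\ge0$ throughout with probability at least $3/4$ has regret at least $G_\varepsilon(T)/1152$ in some oblivious environment.*

*(ii) Let $\varepsilon\le10^{-3}$. In the problem with one action and adversarial rewards in $\{0,1\}$, every safe learner has worst-case regret at least*
$$\min\Big\{\varepsilon T,\ \frac1{160\varepsilon}\log\frac1{320\varepsilon}\Big\}.$$

The problem in (ii) has zero unconstrained regret, so it admits every learning curve. Theorems 1 and 4 therefore give the following.

**Corollary 2.** *Let $\varepsilon\le10^{-3}$, $T\ge\varepsilon^{-2}\log(1/\varepsilon)$ and $\rho_1\le1$. The supremum of $V_\varepsilon(T)$ over problems admitting the learning curve $\rho$ is, with universal constants,*
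$$\Theta\big(G_\varepsilon(T)+\varepsilon^{-1}\log(1/\varepsilon)\big).$$

**Remark 1.** Let $R(n)=\min\{n,\sqrt{Dn}\}$ with $D$ a positive integer, and let $T\ge D/\varepsilon^2$. Taking $\tau_n=\rho_n/\varepsilon$ for $n\le D/\varepsilon^2$, and zero otherwise, is feasible in (1). Since $\rho_n\ge\frac12\sqrt{D/n}$ for $n>D$, we get $G_\varepsilon(T)=\Omega((D/\varepsilon)\log(1/\varepsilon))$. By Theorem 4(i), the logarithm in Corollary 1 is necessary even against oblivious environments.

## 4 CASE STUDIES

The following applications insert known regret bounds into the reduction. The notation $\tilde O$ hides logarithmic factors.

### 4.1 Case study 1: Adversarial Bandits with Structure

We use three bounds, each valid against adaptive adversaries.

- With $K$ actions and a finite policy class $\Pi$, Exp4 has regret $O(\sqrt{nK\log|\Pi|})$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Chapter 4).
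- For bounded linear rewards on a finite set $\mathcal U\subset\mathbb R^d$, Exp2 with John's exploration has regret $O(\sqrt{nd\log|\mathcal U|})$ (Bubeck and Cesa-Bianchi, 2012, Chapter 5).
- For bounded convex losses on a convex body in $\mathbb R^d$, regret $\tilde O(d^{3/2}\sqrt n)$ is achievable (Bakhtiari et al., 2026).

Corollary 1 gives safe algorithms with the same leading terms, up to constants, and the following additive prices.

| Problem | Price of safety |
|---|---|
| Contextual bandits | $O\big(K\log\lvert\Pi\rvert\cdot\varepsilon^{-1}\log(1/\varepsilon)\big)$ |
| Linear bandits | $O\big(d\log\lvert\mathcal U\rvert\cdot\varepsilon^{-1}\log(1/\varepsilon)\big)$ |
| Convex bandits | $\tilde O(d^3/\varepsilon)$ |

Up to logarithms, each improves the filter's additive term by a factor $1/\varepsilon$. By Theorem 2, the same rates hold up to logarithms for an unobserved default, with high-probability safety.

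To illustrate Theorem 3, take $m$ contexts, $K\ge2$ actions, binary rewards and all $K^m$ policies. Hide one rewarding action uniformly at random in each context, and show each context $K$ times. This gives $R^*(mK)\ge m(K-1)/2$. Hence, for $T\ge mK/\varepsilon$,
$$V_\varepsilon(T)=\Omega\Big(\frac{mK}{\varepsilon}\Big)=\Omega\Big(\frac{K\log|\Pi|}{\varepsilon\log K}\Big).$$

### 4.2 Case study 2: Episodic Reinforcement Learning

Consider a time-inhomogeneous MDP with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. Zhang et al. (2024) achieve regret $\tilde O(\sqrt{SAH^3n})$ for every number of episodes $n$. After dividing returns by $H$, this gives $D=\tilde O(SAH)$.

Suppose the default policy has value at least $v_0>0$, and apply Theorem 2 with $\varepsilon=\min\{1/8,\alpha v_0/H\}$. With probability at least $1-\delta$, the cumulative value of the policies played never falls below $1-\alpha$ times that of the default. In the original units, the expected regret is
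$$\tilde O\Big(\sqrt{SAH^3T}+\frac{SAH^3}{\alpha v_0}\Big).$$
No confidence bounds on policy values are needed.

## 5 CONCLUSION

The worst-case cost of conservative learning is governed by the squared increments of the unconstrained regret bound. One sampling rule attains this cost for every feedback model, and it is nearly optimal on each problem covered by Assumption 2.

Our regret bounds hold in expectation against a fixed comparator, whereas the filter analysis of Wu et al. holds with high probability. We have not proved a high-probability version of our regret bounds, or shown that the dependence on $\delta$ in Theorem 2 is optimal.

# Supplementary Material

## A Proofs

In the upper bounds, $\mathbb E_t$ conditions on $\theta$, on everything before round $t$, and on the environment's decision for round $t$. The event $\{t\le N\}$ and the probability $q_t$ are then known. For rounds with $q_t>0$, write
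$$F_t=\mathbf 1\{\omega_t\le q_t\},\qquad \Delta_t=r_t(\pi_\theta(x_t))-r_t(a_t),\qquad y_t=r_t(a_t)-b_t,\qquad m_t=\mathbb E_ty_t.$$
The regret of such a round is $\Delta_t+(1-F_t)y_t$. The coin $\omega_t$ is independent of the round's draw and of $a_t$, so the conditional expected regret is
$$\mathbb E_t\Delta_t+(1-q_t)m_t.\tag{4}$$

### Proof of Lemma 1

If $R(1)=0$, then $R\equiv0$ and the learner for horizon $T$ suffices. Otherwise, for $k\ge1$ let
$$n_k=\max\{n\le T:R(n)\le2^kR(1)\}.$$
Run fresh learners in consecutive blocks of lengths $n_1,n_2,\dots$. Given that block $k$ starts, its expected regret is at most $2^kR(1)$.

Let $K$ be the last block that starts. If $K\ge2$, then $n_{K-1}<N\le T$, so $R(N)>2^{K-1}R(1)$. If $K=1$, then $R(N)\ge R(1)$. In both cases $\sum_{k\le K}2^kR(1)\le4R(N)$. Taking expectations proves the claim. ∎

### Proof of Lemma 2

Fix $j$. Let $I_t$ indicate that $t\le N$, $q_t>0$ and $j_t=j$. Put $\xi_t=\mathbf 1\{\omega_t\le2^{-j}\}$, and let $N_j=\sum_tI_t\xi_t$ be the final length of the record of copy $j$. Independence of $\omega_t$ gives
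$$\mathbb E\sum_tI_t=2^j\,\mathbb EN_j,\qquad \mathbb E\sum_tI_t\Delta_t=2^j\,\mathbb E\sum_tI_t\xi_t\Delta_t.\tag{5}$$

The recorded rounds form a game between $\mathcal A$ and an admissible environment. That environment simulates the original environment, the coins, the rule for $q_t$ and the other copies. It also simulates the unrecorded proposals of copy $j$, whose distributions are known functions of that copy's record. It draws $\omega_t$ before the round itself. If $I_t\xi_t=1$, it presents $M_t$ to $\mathcal A$, and afterwards samples $b_t$ from its conditional law. It ends the game when the simulation ends.

Assumption 1 therefore gives
$$\mathbb E\sum_tI_t\xi_t\Delta_t\le\mathbb ER(N_j)=\sum_{n\le T}\rho_n\mathbb P(N_j\ge n).$$
When $I_t=1$ we have $q_t<2^{1-j}$, so $\eta(1-q_t)/q_t\ge\sigma_j:=\eta(2^{j-1}-1)$. By (5), the left side of the lemma is at most
$$\sum_j\sum_{n\le T}2^j(\rho_n-\sigma_j)\mathbb P(N_j\ge n)\le4\sum_{n\le T}\rho_n\tau_n,\qquad \tau_n:=\frac14\sum_{j:\sigma_j<\rho_n}2^j\,\mathbb P(N_j\ge n).$$

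The condition $\sigma_j<\rho_n$ means $2^{j-1}<1+\rho_n/\eta$. Summing the geometric series gives $\tau_n\le1+\rho_n/\eta$. Also, (5) gives $\sum_n\tau_n\le\frac14\sum_j2^j\,\mathbb EN_j\le T$. Hence $\tau$ is feasible for $G_\eta(T)$. ∎

### Proof of Theorem 1

Safety was shown in §3.1. Let $\beta=\varepsilon/10\le1/80$ and $h_t=W_t+1\ge1$. Define
$$\phi(h)=1-e^{-\beta h},\qquad v(h)=\frac{1-\phi(h)}{\phi(h)},\qquad \Phi(h)=\frac1\beta\log\frac1{\phi(h)}\ge0.$$
Differentiation gives
$$\Phi'(h)=-v(h),\qquad \Phi''(h)=\frac{\beta v(h)}{\phi(h)}=\frac{\beta}{4\sinh^2(\beta h/2)}.$$
Fix a round $t\le N$ and write $h=h_{t-1}$.

*Case $h<2$.* The default is played, and the regret of the round is at most $1$. Since $v$ is decreasing,
$$\Phi(h)-\Phi(h+\varepsilon)\ge\varepsilon v(3)=\frac{\varepsilon}{e^{3\beta}-1}\ge\frac{\varepsilon}{4\beta}\ge1.$$

*Case $h\ge2$.* Write $q=q_t=\phi(h)$ and $v=v(h)$. Then $q\ge1-e^{-2\beta}\ge1.9\beta$, and $h_t=h+\varepsilon+F_ty_t\ge h-1$.

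For $a\ge c>0$,
$$\frac{\sinh(a+c)}{\sinh a}=\cosh c+\coth a\,\sinh c\le2\cosh c.$$
Apply this with $a=\beta(h-1)/2$ and $c=\beta/2$. Since $\Phi''$ is decreasing, on $[h-1,\infty)$ we have
$$\Phi''\le4\cosh^2(\beta/2)\,\Phi''(h)\le\frac{5\beta v}{q}.$$
Moreover, $\mathbb E_t(\varepsilon+F_ty_t)^2\le\varepsilon^2+(1+2\varepsilon)q\le\varepsilon^2+\frac54q$. Taylor's theorem now gives
$$\begin{aligned}\mathbb E_t\Phi(h_t)-\Phi(h)&\le-v(\varepsilon+qm_t)+\frac{5\beta v}{2q}\Big(\varepsilon^2+\frac54q\Big)\\&\le-v\varepsilon-(1-q)m_t+v\Big(\frac{5}{3.8}\varepsilon^2+\frac5{16}\varepsilon\Big)\\&\le-(1-q)m_t-\frac\varepsilon2\cdot\frac{1-q}{q}.\end{aligned}$$
Here we used $vq=1-q$ and $\varepsilon\le1/8$.

Combine the two cases with (4) and sum over $t\le N$. The potential telescopes, and $\Phi(h_N)\ge0$, so
$$\mathrm{Reg}\le\Phi(1)+\mathbb E\sum_{t\le N:\ q_t>0}\Big[\Delta_t-\frac\varepsilon2\cdot\frac{1-q_t}{q_t}\Big].$$
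By Lemma 2, the expectation is at most $4G_{\varepsilon/2}(T)\le8G_\varepsilon(T)$. Finally, $1-e^{-\beta}\ge\beta/(1+\beta)$ gives $\Phi(1)\le(10/\varepsilon)\log(11/\varepsilon)$. ∎

### Proof of Corollary 1

Regret in $n$ rounds is at most $n$, so Lemma 1 applies with the concave function $R(n)=\min\{n,\sqrt{Dn}\}$. Its increments satisfy $\rho_n\le R(n)/n$. Hence
$$\sum_{n:\rho_n>\varepsilon}\rho_n^2\le\int_0^{D/\varepsilon^2}\min\{1,D/s\}\,ds=D\Big(1+2\log\frac1\varepsilon\Big).$$
Apply Theorem 1 to the curve $4\rho$ and use (2). ∎

### Proof of Theorem 2

During the first $t_0$ rounds, both budgets increase and the regret is at most $t_0\le5L/\varepsilon$. Renumber the remaining rounds from $1$. Let $S_t$ and $S_t^*$ be the values after round $t$, and put
$$h_t=S_t-S_t^*/2,\qquad \tilde h_t=h_{t-1}+\varepsilon/2+Z_t.$$
Then $o_t=\kappa h_{t-1}$ and $h_t\le S_t^*/2$. Note also that $L>1$.

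*The sampling probabilities are well defined.* We show by induction that $h_t\ge2L$, which holds at $t=0$. If $S_t$ is a new maximum, then $h_t=S_t^*/2\ge2L$. Otherwise,
$$h_t=\tilde h_t\ge(1-\kappa)h_{t-1}+\varepsilon/2\ge2L.$$
Since $Z_t\le1$, we also have $S_t^*\le4L+2T$. The identity $(1-q_t)o_t=q_t$ gives
$$\mathbb E_tZ_t=q_tm_t,\qquad \mathbb E_tZ_t^2\le q_t+(1-q_t)o_t^2=o_t.\tag{6}$$

*Safety.* Fix one of the two budgets, and write its increment in round $t$ as $\varepsilon+D_t$. In either case $|D_t|\le F_t$ and $\mathbb E_tD_t=q_tm_t$. Thus $e_t=Z_t-D_t$ is a martingale difference with
$$e_t\le2,\qquad \mathbb E_te_t^2\le4q_t+(1-q_t)o_t^2\le4o_t.$$

Let $0<\lambda\le1/2$. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\lambda\sum_{s\le t}e_s-4\lambda^2\sum_{s\le t}o_s)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$,
$$\sum_{s\le t}e_s\le4\lambda\sum_{s\le t}o_s+\frac L\lambda\qquad\text{for all }t.\tag{7}$$
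By a union bound, with probability at least $1-\delta$, (7) holds for both budgets and all $\lambda=2^{-i}$ with $1\le i\le\log_2(4T)$. We work on this event.

Given $t$, take the largest integer $i$ with $2^iL\le S_t^*/2$. It lies in the stated range because $4L\le S_t^*\le4L+2T$. Maximality gives $\lambda=2^{-i}<4L/S_t^*$. Since $o_s\le\kappa S_t^*/2$ for $s\le t$, (7) yields
$$\sum_{s\le t}e_s\le8L\kappa t+\frac{S_t^*}2=\frac{\varepsilon t}2+\frac{S_t^*}2.$$
The budget after round $t$ is therefore
$$\varepsilon t_0+\varepsilon t+\sum_{s\le t}D_s=(\varepsilon t_0-4L)+\frac{\varepsilon t}2+S_t-\sum_{s\le t}e_s\ge h_t>0.$$

*Regret.* Write $h=h_{t-1}$. We have $(\varepsilon/2+Z_t)/h\ge-\kappa\ge-1/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. By (6),
$$\begin{aligned}\frac1\kappa\mathbb E_t\log\frac{\tilde h_t}{h}&\ge\frac1{o_t}\Big(\frac\varepsilon2+q_tm_t-\frac{\varepsilon^2/2+2o_t}{h}\Big)\\&\ge(1-q_t)m_t+\frac\varepsilon4\cdot\frac{1-q_t}{q_t}.\end{aligned}\tag{8}$$
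The last step uses $\varepsilon^2/(2h)\le\varepsilon/32$ and $2o_t/h=2\kappa\le\varepsilon/8$.

At a new maximum,
$$\frac{\tilde h_t}{h_t}=2-\frac{S_{t-1}^*}{S_t^*}\le\frac{S_t^*}{S_{t-1}^*}.$$
In every other round $\tilde h_t=h_t$. Hence, for every $t$,
$$\sum_{s\le t}\log\frac{\tilde h_s}{h_{s-1}}\le\log\frac{h_t}{h_0}+\log\frac{S_t^*}{S_0^*}\le2\log\frac{S_t^*}{4L}\le2\log(1+T).$$
Combining this with (4), (8) and Lemma 2 gives
$$\mathrm{Reg}\le\frac{5L}\varepsilon+\frac{32L}\varepsilon\log(1+T)+4G_{\varepsilon/4}(T).$$
The claim follows from $5\le8\log2$ and $G_{\varepsilon/4}\le4G_\varepsilon$. ∎

### Proof of Theorem 3

*Upper bound.* The function $R^*$ is nonnegative and nondecreasing. It is subadditive, since a learner can restart. Hence $R^*(m)\le(1+m/n)R^*(n)$ for all $m\ge0$ and $n\ge1$.

Let $R$ be the least concave majorant of $R^*$ on $\{0,\dots,T\}$. Then $R\le2R^*$ and $R(T)=R^*(T)$, and the increments $\rho_n$ of $R$ lie in $[0,1]$. Lemma 1 and Theorem 1 give
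$$V_\varepsilon(T)\le128\,G_\varepsilon(T)+\frac{10}\varepsilon\log\frac{11}\varepsilon.$$

Take any $\tau$ feasible in (1). Indices with $\rho_n\le\varepsilon$ contribute at most $2R^*(T)$. Split the others into classes with $\rho_n\in(\zeta,2\zeta]$, where $\zeta=2^{-i}$ and $1\le i\le\lceil\log_2(1/\varepsilon)\rceil$. Let $n$ be the largest index in a class. Then $\zeta<R(n)/n$, and the total $\tau$-weight of the class is at most $\min\{T,2R(n)/\varepsilon\}$. Its contribution is therefore at most
$$\frac{2R(n)}n\min\Big\{T,\frac{2R(n)}\varepsilon\Big\}\le16\,\Lambda_\varepsilon(T).$$
Summing over the classes proves the upper bound.

*The bound $V_\varepsilon(T)\ge R^*(T)$.* Take $b_t\equiv0$. Replace each default play of a conservative learner by a fixed action of $\mathcal U$, and ignore its feedback. This gives an unconstrained learner whose worst-case regret is no larger.

*The bound $V_\varepsilon(T)\ge\Lambda_\varepsilon(T)/24$.* Fix $n$ with $B:=R^*(n)>0$, and set $g=B/(2n)$. The unconstrained game of at most $n$ rounds is a finite zero-sum game. By the minimax theorem, there is a randomized environment $\mathcal E$ against which every learner has regret at least $B$.

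Let $H$ denote the record before round $i$ of this game, together with the context $x_i$. Define
$$f(H,u)=\mathbb E[r_i(u)\mid H],\qquad f^*(H)=\mathbb E[r_i(\pi_\theta(x_i))\mid H].$$
These quantities do not depend on the learner, because its action probabilities cancel in Bayes' rule. Call $H$ *hard* if $f^*(H)-\max_uf(H,u)\ge g$.

We construct a conservative environment that runs $\mathcal E$ internally. We call the rounds of the conservative game *real*.

- If $H$ is not hard, the environment privately plays a maximizer of $f(H,\cdot)$ and advances $\mathcal E$. No real round is used.
- If $H$ is hard, it presents the current law of $\mathcal E$ with default reward $b=f^*(H)-g/2\in[0,1]$. It repeats this, with independent draws, until the learner plays an action in $\mathcal U$. That action and draw advance $\mathcal E$. The other draws are discarded.
- It stops when $\mathcal E$ stops or after $T$ real rounds.

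Since contexts are deterministic under each law, the environment knows $H$ before drawing the round. The construction is therefore admissible.

Fix a safe learner $\mathcal C$, and let $N$ be the number of real rounds. A default play reveals only the context and $b$, both of which are functions of $H$. Thus everything $\mathcal C$ sees is determined by the internal record and its own random seed. Once the seed is fixed, the event that real round $t$ is played at $H$ is either empty or equal to the event that $H$ is reached. The conditional mean rewards in that round are consequently $f(H,\cdot)$ and $f^*(H)$.

Let $\ell_t=f^*(H)-f(H,u_t)\ge g$ if $u_t\ne0$, and let $\ell_t=0$ otherwise. A non-default play has conditional mean reward $b+g/2-\ell_t\le b-\ell_t/2$. Safety gives
$$0\le\mathbb EW_N\le\varepsilon\,\mathbb EN-\frac12\mathbb E\sum_{t\le N}\ell_t.\tag{9}$$

The internal plays define an unconstrained learner against $\mathcal E$. It acts greedily at records that are not hard, and simulates $\mathcal C$ at hard records. If the $T$ real rounds run out, let it switch to a fresh minimax learner for $n$ rounds.

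The decision to switch is determined by the past, the seed of $\mathcal C$ and the current round law. Conditional on switching, the continuation is therefore an admissible game of at most $n$ rounds, with regret at most $B$. A switch requires $N=T$, which has probability at most $\mathbb EN/T$.

This unconstrained learner has regret at least $B$ against $\mathcal E$. Its greedy rounds cost at most $ng=B/2$ in total. Using (9),
$$B\le\frac B2+2\varepsilon\,\mathbb EN+\frac BT\,\mathbb EN.$$
Hence $\mathbb EN\ge\frac16\min\{T,B/\varepsilon\}$. Every real round has conditional regret at least $g/2$, so the regret of $\mathcal C$ is at least
$$\frac g2\,\mathbb EN\ge\frac{B}{24n}\min\Big\{T,\frac B\varepsilon\Big\}.$$
Maximizing over $n$ completes the proof. ∎

### Proof of Theorem 4

**Part (i).**

*The problem.* For $0\le k\le\lfloor\log_2T\rfloor$, let $m_k=2^k$ and $\gamma_k=\rho_{m_k}/4$. A hypothesis assigns to context $k$ a secret $s_k\in\{1,\dots,8T\}^{m_k}$. In that context, an action consists of a guess of $s_k$ and a coordinate index. It pays $1/2+\gamma_k$ if the guess is correct and $1/2-\gamma_k$ otherwise. Its signal is the requested coordinate of $s_k$. The comparator always guesses correctly.

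A learner that reads the coordinates in order makes at most $m_k$ mistakes in context $k$, each costing $2\gamma_k$. Since $\gamma_k$ is nonincreasing, its regret after $N$ rounds is at most
$$\sum_{n\le N}2\gamma_{\lfloor\log_2n\rfloor}\le\frac12\sum_{n\le N}\rho_{\lceil n/2\rceil}\le R(N).$$
So the problem admits the learning curve $\rho$.

*The environment.* Draw the secrets uniformly and independently. Put
$$d_k=\big\lfloor m_k\max\{1,\gamma_k/\varepsilon\}\big\rfloor,\qquad t_k=\min\Big\{T,\max_{i\le k}d_i\Big\},\qquad t_{-1}=0.$$
Show context $k$ in rounds $t_{k-1}<t\le t_k$, and stop after the last phase. If phase $k$ is nonempty, then $t_k\le d_k$. Let $k(t)$ be the context of round $t$, and set $\Gamma=\sum_t\gamma_{k(t)}$.

*Correct guesses are unlikely.* Call a correct guess *lucky* if it is among the first $m_k$ non-default plays of phase $k$. Consider a modified phase in which the learner receives the true coordinates but always receives the reward of a wrong guess. The two runs make the same guesses up to and including the first correct one.

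In the modified run, each of the first $m_k$ guesses is made while some coordinate is unread, so it is correct with probability at most $1/(8T)$. Since $\sum_km_k<2T$, a lucky guess occurs with probability at most $1/4$.

With probability at least $1/2$, there is therefore no lucky guess and the budget stays nonnegative. On this event no guess is correct. To see this, suppose the first correct guess occurs in phase $k$. It follows at least $m_k$ wrong guesses in that phase, and the $m_k$-th of these occurs at a time $t$ with $m_k\le t<d_k$. This forces $d_k>m_k$, and hence $d_k\le m_k\gamma_k/\varepsilon$. But then $W_t\le\varepsilon t-m_k\gamma_k<0$, a contradiction.

Regret is nonnegative in every round, and it is at least $\gamma_{k(t)}$ in a round without a correct guess. The regret averaged over secrets is thus at least $\Gamma/2$. The same holds for some fixed secrets.

*Comparison with $G_\varepsilon(T)$.* Take $\tau$ feasible in (1). For $\zeta=2^{-i}$ with $i\ge1$, consider the class of indices with $\rho_n\in(\zeta,2\zeta]$. If it is nonempty, let $n$ be its largest index and set $k=\lfloor\log_2n\rfloor$. Then $n<2m_k$ and $4\gamma_k>\zeta$. The total $\tau$-weight of the class is at most
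$$\min\big\{T,\ 2m_k(1+8\gamma_k/\varepsilon)\big\}\le\min\{T,36d_k\}\le36t_k.$$
Every round $t\le t_k$ has $4\gamma_{k(t)}>\zeta$. The class therefore contributes at most $72\,\zeta\cdot\#\{t:4\gamma_{k(t)}>\zeta\}$.

The powers of two below any $x>0$ sum to at most $2x$. Summing over classes gives $G_\varepsilon(T)\le576\,\Gamma$, which proves (i).

**Part (ii).** Set $A=1/(160\varepsilon)>2$ and $w_t=W_t+2$. Safety gives $w_t\ge2$. The environment stops when $w_t>A$ or after $T$ rounds.

In a round that is played, write $w=w_{t-1}$ and $s=A/w\in[1,A/2]$. Let $F$ indicate that the learner plays the non-default action, and let $q$ be its probability given the past. The environment gives that action reward $1/2+y$, where
$$y=\begin{cases}1/2,&q(1+s)\le1,\\-1/2,&\text{otherwise.}\end{cases}$$
The regret of the round is $(1-F)y$, and $w_t=w+\varepsilon+Fy$.

We have $|\varepsilon+Fy|/w\le1/2$, and $-\log(1+x)\ge-x+x^2/3$ for $|x|\le1/2$. Also, $(\varepsilon+y)^2/3\ge1/20$. Hence
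$$\mathbb E\Big[(1-F)y-A\log\frac{w_t}{w}\ \Big|\ \text{past}\Big]\ge\frac12\big|1-q(1+s)\big|-s\varepsilon+\frac{qs^2}{20A}.$$

If $q(1+s)\le1/2$, the right side is at least $1/4-1/320\ge\varepsilon$. Otherwise $q\ge1/(4s)$, and the right side is at least $s/(80A)-s\varepsilon=s\varepsilon\ge\varepsilon$. Summing over rounds gives
$$\mathrm{Reg}\ge\mathbb E\Big[\varepsilon N+A\log\frac{w_N}2\Big].$$
Both terms are nonnegative, and at termination either $N=T$ or $w_N>A$. Therefore $\mathrm{Reg}\ge\min\{\varepsilon T,A\log(A/2)\}$, as claimed. ∎
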